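# Sharp Sample Sizes for Selecting Minimal Triangulations with Decomposable Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the posterior over decomposable Gaussian graphical models when the true graph is arbitrary and the number of variables $v$ grows with the sample size $n$. Concentration on minimal triangulations was previously known only for $v=O(n^{\alpha})$ with $\alpha<1/3$. We prove it when $n\rho^2$ exceeds a constant times $d\Delta\lambda$. Here $\rho$ is the weakest partial correlation on a true edge, $d$ and $\Delta$ are the largest degrees in the true graph and in its minimal triangulations, and $\lambda$ is the penalty per edge, which must exceed a constant times $\log v$ times the clique size of those triangulations. No eigenvalue condition is needed, and $v$ may be exponential in $n$. The order $d\Delta\lambda$ cannot be lowered. A second argument, based on log-concavity, covers every graph when $\alpha<3/8$, and the usual untuned priors when $\alpha<1/5$.

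**Keywords:** Gaussian graphical models, covariance selection, decomposable, minimal triangulation, misspecification, high dimensions

## 1 Introduction

A Gaussian graphical model records the zeros of a precision matrix as the missing edges of a graph (Lauritzen 1996). Bayesian analyses often admit only decomposable graphs, whose marginal likelihoods are explicit, although the true graph need not be of this kind.

Fitch et al. (2014) found that, in fixed dimension, the posterior then settles on triangulations of the true graph with the fewest edges. The strongest extension we know is due to Niu et al. (2021, Theorem 5.2), whose hypotheses we quote from the arXiv version. They obtain concentration on inclusion-minimal triangulations for $v=O(n^\alpha)$, $\alpha<1/3$. Their prior penalty per edge must exceed $v^3$, and their conditions force $v^3|G|=o(n\rho^2)$, where $|G|$ is the number of true edges. For a connected graph this means $\alpha<1/4$. Lee and Cao (2021) allow $v\gg n$, but their selection theorem needs a decomposable true graph with $O(n^{1/3})$ edges.

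Our main result, Theorem 1, replaces these global restrictions by local ones, and Theorem 4 shows that its sample size has the right order. The table gives the consequences when $\rho$ is bounded away from zero. In it, $\omega$ is the largest clique size of a minimal triangulation. The middle columns allow a suitable choice of Bernoulli edge prior. The last column is a worst case over the class, valid for every such prior with edge probability at most $1/2$.

| True graphs | Niu et al. | Sufficient here | Necessary |
|---|---|---|---|
| bounded $\Delta$ | $\alpha<1/4$ | $n\gtrsim\log v$ | $n\gtrsim\log v$ |
| bounded $d$ and $\omega$ (e.g. cycles) | $\alpha<1/4$ | $n\gtrsim v\log v$ | $n\gtrsim v\log v$ |
| bounded $d$ | $\alpha<1/4$ | $n\gtrsim v^2\log v$ | $n\gtrsim v\log v$ |
| all | $\alpha<1/5$ | $\alpha<3/8$ | $n\gtrsim v^2\log v$ |

Like Fitch et al. and Niu et al., we compare graphs through one-edge moves. Jog and Loh (2015) bounded the divergence caused by one missing edge, and showed that it need not grow with the number missing. Santhanam and Wainwright (2012) used matchings to bound divergences between Ising models. We use induced matchings, together with a change of variables that turns a matching into a gain in the observed likelihood. Our second argument is in the spirit of Anderson (1955). It also uses the Gaussian approximation to Wishart matrices (Bubeck et al. 2016), in a weak form that persists below $n=v^3$.

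Section 2 proves the concentration results, Section 3 gives lower bounds, and Section 4 lists what remains open. Two technical lemmas are proved in the appendix.

## 2 Behavior of the posterior in high dimensions

### 2.1 Preliminaries

The rows of the $n\times v$ matrix $X$ are independent $N_v(0,\Sigma)$ vectors, with $n\ge8$, $v\ge4$ and $\Omega=\Sigma^{-1}$. The true graph $G$, on vertex set $V$, has an edge $ab$ when $\Omega_{ab}\ne0$. We identify graphs with their edge sets and assume $G\neq\emptyset$. The posterior below is invariant under rescaling the variables, so we may take $\Omega_{aa}=1$ and $\rho=\min_{ab\in G}|\Omega_{ab}|$. The letters $c,C$ denote positive absolute constants that may change from line to line.

A *triangulation* is a decomposable graph containing $G$. Let $\mathcal T$ be the set of inclusion-minimal triangulations. Let $d$ be the largest degree of $G$, and let $\Delta$ and $\omega$ be the largest degree and clique size occurring in $\mathcal T$.

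A decomposable graph $H$ has a *perfect numbering*, in which the earlier neighbors $\mathrm{pa}(u)$ of each vertex $u$ form a complete set. We call $\mathrm{fa}(u)=\mathrm{pa}(u)\cup u$ the family of $u$. For a set function $f$ with $f(\emptyset)=0$, put
$$f(u\mid A)=f(A\cup u)-f(A),\qquad f(H)=\sum_u f(u\mid \mathrm{pa}(u)).$$
This is the sum of $f$ over cliques minus its sum over separators, so it does not depend on the numbering.

We use two standard facts (Lauritzen 1996, Chapter 2). Nested decomposable graphs are joined by a chain of decomposable graphs adding one edge at a time. If $H$ and $H+ab$ are decomposable, the common neighbors $S$ of $a,b$ form a complete set separating $a$ from $b$ in $H$, and
$$f(H+ab)-f(H)=f(a\mid S\cup b)-f(a\mid S).\tag{1}$$

The graph prior $\pi$ lives on the set $\mathcal D$ of decomposable graphs whose cliques have at most $n/2$ vertices. This is no restriction when $v\le n/2$. Let
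$$L(K)=\tfrac n2\log\det K-\tfrac12\operatorname{tr}(KX^TX),$$
and let $\ell(H)$ be its maximum over precision matrices supported on $H$.

We use the fractional hyper-inverse Wishart prior of Carvalho and Scott (2009) with $g=1/n$, as in equation (2) of Fitch et al. (2014). Applying (1) to its log normalizing constants gives the posterior
$$\Pi(H)\propto\psi(H)e^{\beta\ell(H)},\qquad \frac{\psi(H+ab)}{\psi(H)}=\kappa_{|S|}\frac{\pi(H+ab)}{\pi(H)}.$$
Here $\beta=1-1/n$, the weight $\psi$ is nonrandom, and
$$\kappa_s=\frac{\gamma(n+s)}{n\,\gamma(1+s)},\qquad \gamma(x)=\frac{\Gamma((x+1)/2)}{\Gamma(x/2)}.$$
Since $\sqrt x/2\le\gamma(x)\le\sqrt{x/2}$ for $x\ge1$,
$$\{2n(s+1)\}^{-1/2}\le\kappa_s\le(2/n)^{1/2}.\tag{2}$$

The prior enters through numbers $\lambda$ and $\Lambda\ge1$ such that all one-edge moves in $\mathcal D$ satisfy
$$e^{-\Lambda}\le\psi(H+ab)/\psi(H)\le e^{-\lambda}.\tag{3}$$
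For the *Bernoulli prior* $\pi(H)\propto q^{|H|}$ with $q\le1$, we take $\lambda=\log(\sqrt{n/2}/q)$ and $\Lambda=\log(n/q)\le3\lambda$. For the *multiplicity correction prior* $\pi(H)\propto\binom{v(v-1)/2}{|H|}^{-1}$ used by Fitch et al., we may take $\Lambda=\log(nv^2)$.

Let $w_{u|A}^Tx$ be the population residual of $x_u$ given $x_A$, scaled to unit variance. Then $w_{u|A}w_{u|A}^T=f(u\mid A)$ for $f(A)=\Sigma_A^{-1}$ padded with zeros. Write $K^H=f(H)$ for this $f$. It is the precision matrix of the product of the true conditional densities of $x_u$ given $x_{\mathrm{pa}(u)}$, and it equals $\Omega$ when $H\supseteq G$.

Let $W(A)$ be the maximized Gaussian log likelihood of $X_A$ minus its value at $\Sigma_A$. Then
$$\ell(H)=L(K^H)+W(H).\tag{4}$$

**Lemma 1:** If $|A|<n/2$ and $y>0$, then $W(u\mid A)\ge0$ and
$$P\{W(u\mid A)>2|A|+4y\}\le3e^{-y}.$$

**Proof:** see appendix.

### 2.2 Comparing a graph with a minimal triangulation

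An *induced matching* is a set of disjoint edges $a_ib_i$ of $G$ such that no edge of $G$ joins two different pairs. The *size* of a signed sum $\sum_i\pm f(u_i\mid A_i)$ is $\sum_i(|A_i|+1)$.

**Lemma 2:** For every decomposable $H$ there are an induced matching $J\subseteq G\setminus H$, a graph $T\in\mathcal T$ and a decomposable $T_0\subseteq H\cap T$ with the following properties. Put $j=|J|$, $k_1=|T\setminus T_0|$, $k_2=|H\setminus T_0|$ and $k=k_1+k_2$.

(a) $j\le k_1\le2d\Delta j$.

(b) There is a signed sum of size at most $20\omega k$ that equals $f(H)-f(T)$ for every $f$. It involves only sets that are complete in $H$ or in $T$.

(c) The families of $H$ that contain an endpoint of $J$ have total cardinality at most $10\omega k$.

**Proof:** Take $J$ maximal among induced matchings contained in $G\setminus H$. Let $U$ consist of its endpoints and their neighbors in $G$. Then $|U|\le2dj$, and by maximality every edge of $G\setminus H$ meets $U$.

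Adding to $H$ all pairs that meet $U$ therefore gives a triangulation, which contains some $T\in\mathcal T$. Delete from $T$ all edges meeting $U$ to obtain $T_0$. This graph is decomposable and contained in $H$, and (a) holds.

Let $Y$ be the union of the complete sets of $H$ with more than $4\omega$ vertices. The induced graph $H[Y]$ has minimum degree at least $4\omega$, so $|H[Y]|\ge2\omega|Y|$. A perfect numbering of $T_0$ shows that $|T_0[Y]|\le\omega|Y|$. Thus at least half the edges of $H[Y]$ lie outside $T_0$, and
$$|H[Y]|\le2k_2,\qquad |T_0[Y]|\le k_2,\qquad |Y|\le k_2.$$
The sums defining $f(H[Y])$ and $f(T_0[Y])$ therefore have sizes at most $3k_2$ and $2k_2$.

Now expand
$$\{f(H)-f(T_0)\}-\{f(H[Y])-f(T_0[Y])\}$$
by (1), along a chain from $T_0$ to $H$ and along its restriction to $Y$. If a move has $|S|+2>4\omega$, then $S\cup\{a,b\}\subseteq Y$ and its two contributions cancel. Any other move contributes size at most $16\omega$. A chain from $T_0$ to $T$ contributes size at most $2\omega k_1$. Since $\omega\ge2$, (b) follows.

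If $\mathrm{fa}(u)$ contains an endpoint of $J$, then either $u$ is such an endpoint or an edge of $H\setminus T_0$ joins $u$ to a parent. There are at most $2j+k_2\le2k$ such vertices. Their families with at most $4\omega$ members have total cardinality at most $8\omega k$. The larger families are families of $H[Y]$, with total cardinality at most $3k_2$. This proves (c). □

The next lemma supplies the likelihood gain. It constructs a linear map that expands volume but hardly lengthens the residual vectors of any graph that omits $J$.

**Lemma 3:** For each induced matching $J=\{a_ib_i:i\le j\}$ there is a nonrandom matrix $M_J$ with $\log\det M_J\ge j\rho^2/4$ and the following property. If $w=w_{u|A}$ and $A\cup u$ contains no pair of $J$, then
$$\|XM_J^Tw\|^2\le\|Xw\|^2+\zeta^2,$$
where $\zeta$ is centered normal with variance at most one. The variable $\zeta$ depends on $J$ only through the pairs with $a_i\in A\cup u$, and is zero if there are none.

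**Proof:** Let $x\sim N_v(0,\Sigma)$ and $\eta=\Omega x$, so that $\operatorname{Cov}(\eta)=\Omega$ and $\operatorname{Cov}(\eta,x)=I$. With $r_i=\Omega_{a_ib_i}$, define
$$y_i=\frac{1-(1-r_i^2)^{-1/2}}2,\qquad t_i=\frac{-r_i}{2(1-r_i^2)},\qquad g_i=y_i\eta_{a_i}+t_i(\eta_{b_i}-r_i\eta_{a_i}).$$
The $g_i$ are uncorrelated because $J$ is induced. Each $g_i$ is uncorrelated with $x_u$ for $u\notin\{a_i,b_i\}$. Substitution gives
$$\operatorname{Var}g_i=y_i^2+t_i^2(1-r_i^2)=y_i-t_ir_i=\operatorname{Cov}(g_i,x_{a_i}).\tag{5}$$

Set $M_Jx=x-\sum_ig_ie_{a_i}$, where the $e_a$ are the coordinate vectors. The derivative $\partial g_i/\partial x_{a_l}$ is $y_i$ if $l=i$ and zero otherwise. Hence, by the arithmetic–geometric mean inequality,
$$\det M_J=\prod_i(1-y_i)\ge\prod_i(1-r_i^2)^{-1/4}\ge e^{j\rho^2/4}.$$

Write $w^Tx=w^TM_Jx+h$, where $h=\sum_iw_{a_i}g_i$. Since $w_{a_i}w_{b_i}=0$, equation (5) gives $\operatorname{Cov}(w^Tx,h)=\operatorname{Var}h$. So $w^TM_Jx$ is independent of $h$ and has variance at most one.

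Let $\mathbf z$ and $\mathbf h$ be the vectors of the $n$ sample values of these two variables. Put $\zeta=\langle\mathbf z,\mathbf h\rangle/\|\mathbf h\|$, or $\zeta=0$ if $h\equiv0$. Projecting orthogonally to $\mathbf h$ gives $\|\mathbf z+\mathbf h\|^2\ge\|\mathbf z\|^2-\zeta^2$. Independence gives the distribution of $\zeta$. □

**Theorem 1:** For any positive definite $\Omega$ and any prior satisfying (3), if
$$n\rho^2\ge32\,d\Delta\Lambda,$$
then
$$E\,\Pi(\mathcal D\setminus\mathcal T)\le Cv^2e^{-c\lambda/\omega}.$$

**Proof:** The hypothesis gives $\omega\le\Delta+1\le n/2$, so $\mathcal T\subseteq\mathcal D$. Put $\tau=\lambda/(262\omega)$. We may assume $e^\tau\ge2v^2$, since otherwise the bound is trivial. Consider three events.

(E1) $W(u\mid A)\le5\tau(|A|+1)$ whenever $|A|<n/2$.

(E2) $\zeta^2\le2\tau(|A|+1)$ for every $(u,A,J)$ in Lemma 3.

(E3) For every induced matching $J$ and every positive definite $K=\Omega+\sum_i\pm w_{u_i|A_i}w_{u_i|A_i}^T$ given by a signed sum of size $N$,
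$$L(M_J^TKM_J)-L(\Omega)\le\tau(N+|J|).$$

For $|A|+1=s$, there are at most $v^s$ variables in (E1) and $v^{2s}$ distinct variables in (E2). Each violates its bound with probability at most $3e^{-\tau s}$.

In (E3) there are at most $(3v)^N$ signed sums of size $N$ and $v^{2j}$ matchings with $j$ edges. A likelihood ratio has mean one, so each inequality fails with probability at most $e^{-\tau(N+j)}$. The case $N=j=0$ never fails. Summing these geometric series, all three events hold with probability at least $1-Cv^2e^{-\tau}$.

Assume they hold. Take $H\in\mathcal D$ and apply Lemma 2. Part (b) and (E1) give
$$W(H)-W(T)\le100\tau\omega k.$$
Since $K^T=\Omega$, part (b) also lets us apply (E3) to $K^H$:
$$L(M_J^TK^HM_J)-L(\Omega)\le21\tau\omega k.$$
No family of $H$ contains a pair of $J$. Writing $w_u=w_{u|\mathrm{pa}(u)}$, Lemma 3, part (c) and (E2) give
$$\begin{aligned}L(M_J^TK^HM_J)-L(K^H)&=n\log\det M_J-\tfrac12\sum_u\left(\|XM_J^Tw_u\|^2-\|Xw_u\|^2\right)\\&\ge n\rho^2j/4-10\tau\omega k.\end{aligned}$$
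Combining these bounds with (4),
$$\ell(H)-\ell(T)\le131\tau\omega k-n\rho^2j/4=\lambda k/2-n\rho^2j/4.$$

Passing through $T_0$ and using (3) and part (a),
$$\log\{\psi(H)/\psi(T)\}\le\Lambda k_1-\lambda k_2\le4d\Delta\Lambda j-\lambda k.$$
As $1/2\le\beta\le1$ and $n\rho^2/8\ge4d\Delta\Lambda$, we obtain
$$\Pi(H)\le e^{-\lambda k/2}\,\Pi(T)\le e^{-\lambda|H\triangle T|/2}\,\Pi(T).$$
If $H\notin\mathcal T$, the symmetric difference $H\triangle T$ is nonempty. Summing over it and then over $T$ gives
$$\Pi(\mathcal D\setminus\mathcal T)\le(1+e^{-\lambda/2})^{\binom v2}-1\le v^2e^{-\lambda/2}.\qquad\square$$

The members of $\mathcal T$ are exactly the unions of minimal triangulations of the prime components of $G$, glued along the complete separators of $G$ (Leimer 1993). Thus $\Delta$ is bounded whenever the degrees and the prime components are bounded. This description also extends the fewest-edges conclusion of Fitch et al. to $v\gg n$.

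**Corollary 1:** Suppose also that the prior is Bernoulli and that every prime component has at most $p$ vertices. The expected posterior mass outside the triangulations with the fewest edges is at most $Cv^2e^{-c\lambda/p^2}$.

**Proof:** Since $\omega\le p$, Theorem 1 handles $\mathcal D\setminus\mathcal T$. If $T\in\mathcal T$ does not have the fewest edges, we can retriangulate one prime component $P$ to obtain $T'\in\mathcal T$ with fewer edges. Then $f(T)-f(T')=f(T[P])-f(T'[P])$ for every $f$.

Use (E1) with $\tau=\lambda/(10p^2)$, again assuming $e^\tau\ge2v^2$. It gives $\ell(T)-\ell(T')\le W(T[P])\le\lambda/2$. By (2), each edge added in building $T[P]$ or $T'[P]$ from the empty graph contributes a factor between $e^{-\lambda}/(2\sqrt p)$ and $e^{-\lambda}$. Hence $\psi(T)/\psi(T')\le e^{-\lambda}(2\sqrt p)^{p^2/2}$.

Each $T'$ arises from at most $v2^{p^2/2}$ graphs $T$. The mass of these graphs $T$ is therefore at most $v(4\sqrt p)^{p^2/2}e^{-\lambda/2}\le ve^{-\lambda/3}$. □

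### 2.3 Smaller penalties

Theorem 1 is useful when $\lambda\ge C\omega\log v$. We now allow smaller penalties at the price of larger samples, treating missing and superfluous edges separately.

**Theorem 2:** If $n\rho^2\ge Cdv\Lambda$, then $E\,\Pi\{H\not\supseteq G\}\le Ce^{-cn\rho^2}$. No condition on $\lambda$ is required.

**Proof:** The hypothesis gives $v\le n/2$. Fix $H\not\supseteq G$ and a perfect numbering. Let $a$ be the last vertex incident with an edge of $G\setminus H$. Let $B$ be its set of neighbors in $G\setminus H$, and pick $b\in B$. Let $A$ be the component containing $a$ in the subgraph of $H$ induced by $a$ and the later vertices.

The neighbors of $A$ in $H$ are exactly $\mathrm{pa}(a)$. Indeed, take a shortest path from $a$ through $A$ to a given earlier vertex. If it had interior vertices, the last-numbered one would have both its path neighbors as parents. These would be adjacent, giving a shorter path.

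Put $S=\mathrm{pa}(a)\cup(B\setminus b)$. Form $H'$ from $H$ by joining $B\setminus b$ to all vertices and $b$ to all vertices outside $A$. Both $H'[A\cup S]$ and $H'[V\setminus A]$ are decomposable. The graph $H'$ glues them along the complete set $S$, and $H'+ab$ glues each to the complete set $S\cup\{a,b\}$. So $H'$ and $H'+ab$ are decomposable.

In $G$, all neighbors of $A$ lie in $S\cup b$, and $a$ is the only neighbor of $b$ in $A$. The regression of $x_a$ on $x_{S\cup b}$ therefore has residual variance $\sigma^2=((\Omega_A)^{-1})_{aa}\ge1$ and coefficient $\theta=-\sigma^2\Omega_{ab}$ on $x_b$. Since $\operatorname{Var}(x_b\mid x_S)\ge1$,
$$\nu^2:=\theta^2\operatorname{Var}(x_b\mid x_S)/\sigma^2\ge\rho^2.$$
Normal regression theory gives
$$\ell(H'+ab)-\ell(H')=\frac n2\log\left\{1+\frac{(\nu\chi_{n-|S|}+N(0,1))^2}{\chi^2_{n-|S|-1}}\right\}.$$
Except with probability $Ce^{-cn\rho^2}$, both chi-squared variables lie in $[n/4,2n]$ and the normal variable is at most $\rho\sqrt n/4$ in absolute value. The gain is then at least $n\rho^2/128$. It depends only on $(a,b,S)$, so a union bound over at most $v^22^v$ triples makes this hold for every $H$.

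Also $\ell(H')\ge\ell(H)$. The map $H\mapsto H'+ab$ adds only edges meeting $B$. It thus adds at most $dv$ edges, and each image has at most $v^d2^{dv}$ preimages. Hence
$$\Pi\{H\not\supseteq G\}\le v^d2^{dv}e^{dv\Lambda-n\rho^2/256},$$
and the result follows. □

For superfluous edges we avoid a union bound over separators. Put $Z=X\Omega^{1/2}$ and $\xi=\sqrt n(Z^TZ/n-I)$. Let $P_A$ be the orthogonal projection onto the span of $\{\Sigma^{1/2}e_u:u\in A\}$. Define
$$Q(A)=\tfrac14\operatorname{tr}\{(P_A\xi P_A)^2\},\qquad\epsilon=v^2\log v/\sqrt n.$$
Let $\phi$ be the Gaussian density on symmetric matrices proportional to $e^{-Q(V)}$. For a triangulation $H$, let $\delta(H)$ be the least number of edges whose removal gives a member of $\mathcal T$.

**Lemma 4:** If $n\ge Cv^2$, then with probability at least $1-Ce^{-v}$:

(a) $\|\xi\|\le r:=C\sqrt v$, in operator norm;

(b) $|W(H)-Q(H)|\le C_1\epsilon(1+\delta(H))$ for all triangulations $H$, where $C_1$ is an absolute constant;

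(c) the density of $\xi$, at its observed value, is at most $e^{C\epsilon}\phi(\xi)$.

**Proof:** see appendix.

**Theorem 3:** Let $R=\max_H\sum_{ab}\psi(H+ab)/\psi(H)$, where the sum is over additions that preserve decomposability. If $n\ge Cv^2$, then
$$E\,\Pi\{H\supseteq G,\ H\notin\mathcal T\}\le Ce^{-v}+C\sqrt v\,R\,e^{C\epsilon}.$$

**Proof:** On the set of triangulations define
$$\psi'(H)=\psi(H)e^{2C_1\epsilon\delta(H)},\qquad\mu_\xi(H)=\psi'(H)e^{\beta Q(H)}/\Xi(\xi),$$
where $\Xi$ is the normalizing sum. On the event of Lemma 4, the odds of non-minimal against minimal triangulations under $\Pi$ are at most $e^{C_1\epsilon}$ times those under $\mu_\xi$. With $\mathcal B=\{\|\xi\|\le r\}$, the expectation in the theorem is thus at most
$$Ce^{-v}+e^{C\epsilon}\sum_{H\notin\mathcal T}I(H),\qquad I(H)=\int_{\mathcal B}\mu_\xi(H)\phi(\xi)\,d\xi.\tag{6}$$

Suppose $H$ and $H+ab$ are triangulations. The unit vectors $e,e'$ spanning the ranges of $P_{S\cup a}-P_S$ and $P_{S\cup b}-P_S$ are orthogonal, because $x_a$ and $x_b$ are independent given $x_S$. By (1),
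$$Q(H+ab)-Q(H)=t^2/2,\qquad t=e^T\xi e'.$$
Following a chain to the complete graph shows that $Q(V)-Q(H+ab)$ is a nonnegative quadratic form in $\xi$. So is every $Q(H)$, being a sum of nonnegative increments. Therefore $\Xi$ is even and log-convex, and
$$1_{\mathcal B}(\xi)\,\phi(\xi)\,e^{\beta Q(H+ab)}/\Xi(\xi)$$
is even and log-concave.

Marginals of log-concave functions are log-concave (Prékopa 1973). The marginal $F(t)$ of this function is thus even, nonincreasing in $|t|$, and zero for $|t|>r$. Taking $r\ge1$, we get
$$\frac{I(H+ab)}{\psi'(H+ab)}=\int F\le r\int_{-1}^1F\le2r\int F(t)e^{-\beta t^2/2}dt=2r\frac{I(H)}{\psi'(H)}.$$
Every non-minimal triangulation has the form $H+ab$ for a triangulation $H$. Also $\delta(H+ab)\le\delta(H)+1$ and $\sum_HI(H)\le1$. The sum in (6) is therefore at most $2rRe^{2C_1\epsilon}$. □

**Corollary 2:** Let $v\to\infty$. For every sequence of true graphs, $\Pi(\mathcal T)\to1$ in probability in each of the following cases.

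(a) The prior is uniform or is the multiplicity correction prior, $v^5=o(n)$, and $n\rho^2\ge Cdv\log n$.

(b) The prior is Bernoulli with $\lambda=C(\log n+\epsilon)$, $\rho$ is bounded away from zero, and $v=O(n^\alpha)$ with $\alpha<3/8$.

**Proof:** In (a), equation (2) gives $R\le v^2\sqrt{2/n}$ for both priors, and $\epsilon\to0$. In (b), $R\le v^2e^{-\lambda}$ and $dv\Lambda=O(v^2\log n+v^4\log v/\sqrt n)=o(n)$. Apply Theorems 2 and 3. □

## 3 Lower bounds

### 3.1 Cycles of blocks

Fix $m\ge4$, $s\ge1$ and $0<\rho\le1/8$. Let $A_m$ be the adjacency matrix of the $m$-cycle, and set
$$\Omega=I+(I_m+2\rho A_m)\otimes\mathbf 1_s\mathbf 1_s^T.$$
Append $v-ms\ge0$ independent variables. The graph is a ring of $m$ complete blocks, with consecutive blocks completely joined. Its weakest partial correlation is $\rho$, and $d=3s-1$.

Every minimal triangulation arises by completing a family of minimal separators (Parra and Scheffler 1997). Here these are unions of blocks, since the vertices of a block have the same closed neighborhood. So $\mathcal T$ corresponds to the fewer than $4^m$ triangulations of an $m$-gon. Each member adds $(m-3)s^2$ edges, and $\Delta=ms-1$.

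**Theorem 4:** For this model, if $\lambda\ge C$ and $n\rho^2\le c\,d\Delta\lambda$, then $E\,\Pi(\mathcal T)\le Ce^{-c\lambda}$. If also $\lambda\ge C\log v$, the same bound holds for $E\,\Pi\{H\supseteq G\}$.

**Proof:** Delete the edges between the first and last blocks to obtain a decomposable graph $H_0$. Set the corresponding entries of $\Omega$ to zero to obtain $K_0$. We may assume $H_0\in\mathcal D$, since otherwise no triangulation is in $\mathcal D$. Every $T\in\mathcal T$ contains $H_0$ and has $k=(m-2)s^2\ge d\Delta/6$ more edges.

The matrix $K_0-\Omega$ has rank two and norm $2\rho s$. It acts on the block-constant vectors, where the eigenvalues of $\Omega$ are at least $s/2$. The nonzero eigenvalues $x_1,x_2$ of $\Sigma(K_0-\Omega)$ thus satisfy $|x_i|\le4\rho\le1/2$. With probability at least $1-4e^{-y}$,
$$L(\Omega)-L(K_0)=\tfrac12\sum_{i=1}^2\{x_i\chi^2_{n,i}-n\log(1+x_i)\}\le C(n\rho^2+y).$$
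Taking $y$ to be a small multiple of $k\lambda$ makes this at most $k\lambda/4$.

Vertices isolated in both of two graphs cancel from their likelihood ratio, and we omit them. For $T\in\mathcal T$, the terms $W(u\mid\mathrm{pa}(u))$ are independent, since by (7) in the appendix each has a fixed law given the earlier columns. Their total size is at most $Ck$, so Lemma 1 gives $Ee^{W(T)/8}\le e^{Ck}$.

Hence $W(T)\le k\lambda/4$ for all $T\in\mathcal T$, except with probability $4^me^{Ck-k\lambda/32}$. Then $\ell(T)-\ell(H_0)\le k\lambda/2$, and (3) gives $\Pi(\mathcal T)\le4^me^{-k\lambda/2}$. This proves the first claim.

For the second, use (E1) with $\tau$ a small multiple of $\lambda$. A triangulation $H$ has $k'=|H\setminus H_0|\ge k$, and has at most $Ck'$ edges and non-isolated vertices. So
$$\ell(H)-\ell(H_0)\le C\tau k'+k\lambda/4\le k'\lambda/2.$$
Now sum $v^{2k'}e^{-k'\lambda/2}$ over $k'\ge k$. □

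For Bernoulli priors with $\lambda\ge C\omega\log v$, Theorems 1 and 4 therefore locate the threshold at $n\rho^2\asymp d\Delta\lambda$, with absolute constants.

Fitch et al. simulated cycles with diagonal entries 20 and edge entries 9, under the multiplicity correction prior, and saw triangulations selected at roughly $n\ge12v$. The first part of the proof above uses (3) only for subgraphs of minimal triangulations, where that prior has penalty at least $\log v$ for large $n$ and $v$. The eigenvalues of their $\Omega$ and $K_0$ lie in $[2,38]$, so $L(\Omega)-L(K_0)\le C(n+y)$ as before. Thus minimal triangulations have vanishing mass when $n\le cv\log v$. By Theorem 2, triangulations have mass tending to one when $n\ge Cv\log v$. Their rule of thumb acquires a logarithm in large dimensions.

### 3.2 The number of true edges is not enough

Niu et al. bound the penalty by requiring $|G|\lambda=o(n\rho^2)$. The following example shows that $|G|$ cannot replace $d\Delta$. In particular, part (3) of their Theorem 5.2, as stated in the arXiv version, needs a further hypothesis.

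A cubic expander has treewidth at least $cv$, so its triangulations have at least $cv^2$ edges. Insert its edges in batches of $\lceil\sqrt v\rceil$. Some batch, added to the preceding graph $G_0$, raises the least number of edges in a triangulation by at least $cv^{3/2}$. Let $U$ be the set of endpoints of that batch, and put
$$\Omega_0=I+\operatorname{Adj}(G_0)/6,\qquad\Omega=\Omega_0+\mathbf 1_U\mathbf 1_U^T.$$
Then $|G|=O(v)$, and the nonzero partial correlations are bounded away from zero and one in absolute value.

Let $H_0$ be a smallest triangulation of $G_0$. Since $\Omega\succeq\Omega_0\succeq I/2$, we have $\ell(H_0)\ge L(\Omega)-\frac n2\log(1+2|U|)$. Also $\ell(H)\le L(\Omega)+W(V)$ for all $H$.

Take $v\asymp n^{0.1}$ and $q=\exp(-n^{0.88})$, which satisfy their conditions. Uniformly over triangulations $H$ of $G$,
$$\log\{\Pi(H)/\Pi(H_0)\}\le-cv^{3/2}n^{0.88}+O_P(n\log n)=-\Theta(n^{1.03}).$$
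There are at most $2^{v^2}$ such graphs, so their total mass tends to zero.

## 4 Discussion

The cost of restricting to decomposable models depends on how many edges can be saved by giving up a local group of true edges. It need not depend on the dimension beyond a logarithm. With bounded degrees and prime components, a sample of order $\rho^{-2}\log(nv)$ suffices even for selecting the triangulations with the fewest edges. A single long cycle needs a sample of order $v\log v$.

Some gaps remain. Theorem 3 removes the factor $\omega$ from the required penalty for large samples, but we do not know whether it can be removed throughout the range of Theorem 1. For this reason the best exponent $\alpha$ is only located in $[3/8,1/2]$ for arbitrary graphs, and in $[1/2,1]$ for graphs of bounded degree. We have also not treated hyper-inverse Wishart priors with a fixed scale matrix.

## References

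Anderson, T. W. (1955). "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities." *Proceedings of the American Mathematical Society*, 6: 170–176.

Bubeck, S., Ding, J., Eldan, R., and Rácz, M. Z. (2016). "Testing for high-dimensional geometry in random graphs." *Random Structures & Algorithms*, 49: 503–532.

Carvalho, C. M. and Scott, J. G. (2009). "Objective Bayesian model selection in Gaussian graphical models." *Biometrika*, 96: 497–512.

Davidson, K. R. and Szarek, S. J. (2001). "Local operator theory, random matrices and Banach spaces." In *Handbook of the Geometry of Banach Spaces*, Vol. 1, 317–366.

Fitch, A. M., Jones, M. B., and Massam, H. (2014). "The performance of covariance selection methods that consider decomposable models only." *Bayesian Analysis*, 9: 659–684.

Jog, V. and Loh, P.-L. (2015). "On model misspecification and KL separation for Gaussian graphical models." arXiv:1501.02320.

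Lauritzen, S. L. (1996). *Graphical Models*. Oxford: Clarendon Press.

Lee, K. and Cao, X. (2021). "Bayesian inference for high-dimensional decomposable graphs." arXiv:2004.08102.

Leimer, H.-G. (1993). "Optimal decomposition by clique separators." *Discrete Mathematics*, 113: 99–123.

Niu, Y., Pati, D., and Mallick, B. K. (2021). "Bayesian graph selection consistency under model misspecification." *Bernoulli*, 27: 637–672. arXiv:1901.04134.

Parra, A. and Scheffler, P. (1997). "Characterizations and algorithmic applications of chordal graph embeddings." *Discrete Applied Mathematics*, 79: 171–188.

Prékopa, A. (1973). "On logarithmic concave measures and functions." *Acta Scientiarum Mathematicarum*, 34: 335–343.

Santhanam, N. P. and Wainwright, M. J. (2012). "Information-theoretic limits of selecting binary graphical models in high dimensions." *IEEE Transactions on Information Theory*, 58: 4117–4134.

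## Appendix

**Proof of Lemma 1:** The vector $z=Xw_{u|A}$ is standard normal and independent of $X_A$. Let $P$ project $\mathbb R^n$ onto the columns of $X_A$, and put $\varphi(x)=x-1-\log x\ge0$. Maximizing the regression likelihood gives
$$W(u\mid A)=\tfrac12z^TPz+\tfrac n2\varphi\big(z^T(I-P)z/n\big)\ge0.\tag{7}$$
Write $a=|A|$, $m=n-a\ge n/2$ and $x=z^T(I-P)z/m$. The second term is at most
$$\tfrac n2\{\varphi(x)+\log(n/m)\}\le m\varphi(x)+a.$$
The chi-squared Chernoff bounds give $P\{m\varphi(x)>2y\}\le2e^{-y}$ and $P\{\chi_a^2>2a+3y\}\le e^{-y}$. The result follows. □

**Proof of Lemma 4:** With probability at least $1-2e^{-y^2/2}$, the singular values of $Z$ lie within $\sqrt v+y$ of $\sqrt n$ (Davidson and Szarek 2001). This gives (a).

Fix $(u,A)$, and let $z$ and $P$ be as in (7). Then $z=Ze$, where the unit vector $e$ spans the range of $P_{A\cup u}-P_A$. Put
$$y=e^T\xi e=(\|z\|^2-n)/\sqrt n,\qquad N=P-ZP_AZ^T/n.$$
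The nonzero eigenvalues of $N$ are those of $-P_A\xi P_A/\sqrt n$. Moreover,
$$Q(u\mid A)=\tfrac12\|P_A\xi e\|^2+\tfrac14y^2,\qquad\|P_A\xi e\|^2=z^T(P-N)z.$$
On (a) we have $\|N\|\le h:=r/\sqrt n\le1/2$, $|y|\le r$ and $z^TPz\le2r^2$. The argument of $\varphi$ in (7) is $1+y/\sqrt n-z^TPz/n$. Taylor expansion yields
$$W(u\mid A)-Q(u\mid A)=\tfrac12z^TNz+O\big(v|y|/\sqrt n+v^2/n\big).\tag{8}$$

In particular, (8) is uniformly $O(v^{3/2}/\sqrt n)$. By (1), each added edge changes $W(H)-Q(H)$ by $O(\epsilon)$. For (b) it therefore suffices to show $W(T)-Q(T)=O(\epsilon)$ for all $T\in\mathcal T$. We prove this for the complete graph as well.

There are at most $v!+1$ such graphs. Indeed, eliminating the vertices of $G$ in the reverse of a perfect numbering of $T\in\mathcal T$ produces a triangulation contained in $T$, and hence equal to $T$.

Fix one of these graphs, and index $z,y,N$ by $u$, with $A=\mathrm{pa}(u)$. Since $T\supseteq G$, the $z_u$ are independent standard normal vectors, and $N_u$ depends only on the earlier ones. Replace $N_u$ by zero when $\|N_u\|>h$, which changes nothing on (a). For $|t|\le1/(4h)$,
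$$\log E\big[\exp\{t(z_u^TN_uz_u-\operatorname{tr}N_u)\}\mid\text{earlier vectors}\big]\le2t^2vh^2.$$
Also, the $y_u$ are independent with $Ee^{c|y_u|}\le2$. Put $x=2v\log v$. Exponential Markov inequalities give, except with probability $3e^{-x}$,
$$\Big|\sum_u(z_u^TN_uz_u-\operatorname{tr}N_u)\Big|\le Ch(v\sqrt x+x)\le C\epsilon,\qquad\sum_u|y_u|\le Cv\log v.$$
These bounds hold for all $v!+1$ graphs with probability at least $1-Ce^{-v}$.

Next, $\operatorname{tr}(P_A\xi)$ is distributed as $(\chi^2_{n|A|}-n|A|)/\sqrt n$. With probability at least $1-Ce^{-v}$ it is $O(v)$ for all $2^v$ sets $A$. Then $\sum_u|\operatorname{tr}N_u|=O(v^2/\sqrt n)$. Summing (8), and noting that $v^3/n=O(\epsilon)$, proves (b). It also gives $W(V)-Q(V)=O(\epsilon)$.

Finally, the Wishart formula gives the density of $\xi$ as
$$\phi_n(\xi)=\phi_n(0)\,e^{-W(V)}\det(I+\xi/\sqrt n)^{-(v+1)/2},\qquad\phi_n(0)=\frac{\{n/(2e)\}^{nv/2}}{n^{v(v+1)/4}\,\Gamma_v(n/2)}.$$
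For $0\le i<v$, Stirling's formula gives
$$\Gamma((n-i)/2)=\sqrt{2\pi}\,(n/2)^{(n-i-1)/2}\exp\{-n/2+O((i+1)^2/n)\}.$$
Hence
$$\phi_n(0)=(2\pi)^{-v(v+1)/4}2^{-v/2}e^{O(v^3/n)}=\phi(0)e^{O(\epsilon)}.$$
On the events above, $\log\det(I+\xi/\sqrt n)=O(v/\sqrt n+v^2/n)$ and $W(V)=Q(V)+O(\epsilon)$. This proves (c). □
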